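# Error reduction in monotone density estimation: which losses and weights permit it

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An estimate of a nonincreasing density on a bounded interval is called correctable if some nonincreasing density has no greater error, whatever the parent density. Rychlik (1999) showed that every estimate is correctable under the weighted integrated squared error. We determine all the losses and weights for which such a result holds. We work with smooth integral losses that have positive curvature on the diagonal and at least linear growth, and with integrable weights whose reciprocals are bounded (or merely integrable, if the growth is at least quadratic). All bounded nonnegative estimates are correctable if and only if the loss is a Bregman divergence. For those of mass at least one, at most one, or exactly one, we obtain weaker necessary and sufficient conditions, together with explicit corrections. For instance, all bounded densities are correctable under the weighted Hellinger loss if and only if the weight is nondecreasing.

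## RÉSUMÉ

Nous caractérisons les pertes intégrales et les poids pour lesquels un estimateur d'une densité non croissante sur un intervalle borné peut être remplacé par une densité non croissante sans que l'erreur augmente, quelle que soit la vraie densité. Sous des hypothèses de régularité, de croissance et d'intégrabilité, cela est possible pour tous les estimateurs positifs bornés si et seulement si la perte est une divergence de Bregman. Nous donnons aussi des conditions nécessaires et suffisantes, ainsi que des corrections explicites, lorsque la masse de l'estimateur est au moins égale, au plus égale ou égale à un.

## 1 INTRODUCTION

Consider a bounded lifetime whose density is known to be nonincreasing. A histogram of the data is a density, but it is seldom monotone. A kernel estimate also loses some mass outside the support, and the positive part of a trigonometric series estimate has too much mass. We would like to replace each of them by a nonincreasing density, with a guarantee that the error does not increase for any sample or any parent density.

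Rychlik (1999, Proposition 1) gave this guarantee for the weighted integrated squared error by computing the projection onto the nonincreasing densities. He pointed out that the projection argument fails for the Hellinger distance. In this paper we allow arbitrary corrections, not only projections, and find exactly when the guarantee is available. Under smoothness, growth and integrability assumptions, the answer depends on three pointwise inequalities for the loss and on the direction of monotonicity of the weight.

Corrections without shape restrictions were studied by Devroye and Györfi (1985), Gajek (1986), Kałuszka (1998) and Glad et al. (2003). For monotone densities, Fougères (1997) showed that rearranging a kernel estimate reduces its $L_p$-errors. Chernozhukov et al. (2009) obtained such reductions for general monotone functions from the inequality of Lorentz (1953) for submodular losses; see Chen et al. (2021) for other shapes. Eggermont and LaRiccia (2000) proved that passing from a density to the derivative of the least concave majorant of its distribution function is a contraction in $L_p$ and in the Hellinger and Kullback–Leibler distances. These results on monotone functions concern unweighted losses, and they do not repair an incorrect mass.

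Projections with respect to the divergences of Bregman (1967) reduce the error by a Pythagorean inequality. Predd et al. (2009) used this fact to improve incoherent forecasts. The computation of such projections under order restrictions by a change of scale goes back to Barlow and Brunk (1972). Jones and Byrne (1990) and Csiszár (1991) characterized these divergences through properties of the projection rule.

The sufficiency of our conditions for Bregman losses, and for proper densities with a constant weight, therefore rests on known ideas. To our knowledge, two things are new. The first is the correction of improper estimates under weighted losses that are not of Bregman type. The second is the necessity of all the conditions, which is proved against every possible method of correction.

Section 2 contains the characterization (Proposition 1), the corrections (Proposition 2), and results for weighted $L_p$-errors and symmetric unimodal densities (Propositions 3 and 4). The proofs are in Section 3. Section 4 gives an algorithm and some remarks.

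## 2 RESULTS

Let $I=(0,a)$ with $a<\infty$, and let $\mathcal F$ be the set of nonincreasing densities on $I$. Integrals are taken over $I$ and with respect to Lebesgue measure $|\cdot|$ unless otherwise indicated. The weight $w$ is positive and satisfies
$$\int w<\infty,\qquad \int 1/w<\infty. \tag{1}$$
Put $d\mu=w\,dx$ and $W(x)=\int_0^xw$. Monotonicity and constancy of $w$ are understood up to a null set.

The error of an estimate $g$ at the parent density $f$ is
$$D(f,g)=\int\rho(f,g)\,d\mu,\qquad \rho(u,v)=\int_u^v\sigma(u,t)\,dt\in[0,\infty],\quad u,v\ge0 .$$
We make two assumptions on the slope $\sigma=\partial\rho/\partial v$.

**(A1)** $\sigma$ is continuous on $[0,\infty)\times(0,\infty)$, is continuously differentiable on $(0,\infty)^2$, and has the sign of $v-u$. The curvature $k(v)=\partial\sigma(u,v)/\partial v|_{u=v}$ is positive.

**(A2)** For all $M>0$,
$$\liminf_{v\to\infty}\ v^{-j}\min_{0\le u\le M}\sigma(u,v)>0,$$
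where either $j=1$, or $j=0$ and $1/w$ is bounded.

The squared error satisfies (A1) and (A2) with $j=1$, so that all the weights of Rychlik (1999) are admitted for it.

A *correction* of $g$ is a function $q\in\mathcal F$ such that
$$D(f,q)\le D(f,g)\qquad\text{for all } f\in\mathcal F .$$
Let $\mathcal E$ be the class of bounded nonnegative measurable functions with positive integral. Let $\mathcal E_{\ge}$, $\mathcal E_{\le}$ and $\mathcal E_{=}$ be the subclasses on which $\int g\ge1$, $\int g\le1$ and $\int g=1$, respectively. A class is *correctable* if each of its members has a correction.

The relevant conditions on the loss, each required for all $u\ge0$ and $v>0$, are the following.

- **(S)** $\sigma(u,v)$ is nonincreasing in $u$, i.e., $\rho$ is submodular.
- **(U)** $\sigma(u,v)\ge k(v)(v-u)$.
- **(L)** $\sigma(u,v)\le k(v)(v-u)$.

Conditions (U) and (L) hold together if and only if $\rho$ coincides with
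$$\rho_0(u,v)=\int_u^vk(t)(t-u)\,dt,$$
which is the Bregman divergence of a convex function with second derivative $k$. We then call $\rho$ a *Bregman loss*. Such a loss also satisfies (S). We write $D_0$ for the error built from $\rho_0$.

**PROPOSITION 1** *Assume (1), (A1) and (A2). If $\rho$ is a Bregman loss, then $\mathcal E$ is correctable. Otherwise $\mathcal E$ is not correctable, and*

*(a) $\mathcal E_\ge$ is correctable if and only if (S) and (U) hold and $w$ is nondecreasing;*

*(b) $\mathcal E_\le$ is correctable if and only if (S) and (L) hold and $w$ is nonincreasing;*

*(c) $\mathcal E_=$ is correctable if and only if the conditions of (a) hold, or those of (b) hold, or (S) holds and $w$ is constant.*

In particular, if the weight is not monotone, even the class of proper densities is correctable only under a Bregman loss.

To describe the corrections we need three operations. First, $g^*$ denotes the nonincreasing function with $\mu(g^*>t)=\mu(g>t)$ for all $t$.

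Second, let $\zeta$ be defined on $(0,s)$, with $\zeta_+$ $\mu$-integrable on $(0,s)$ and $\zeta$ $\mu$-integrable on $(0,x)$ for each $x<s$. Regard $\int_0^x\zeta\,d\mu$ as a function of $W(x)$. Then $P\zeta(x)$ is the right derivative at $W(x)$ of its least concave majorant. On $L_2(\mu)$, the operator $P$ is the projection onto the nonincreasing functions.

Third, let $\Phi$ be a primitive of $k$, with $\Phi(0)=\Phi(0+)\ge-\infty$. Let $\Lambda$ be its inverse, extended by $0$ below the range of $\Phi$ and by $\infty$ above it.

Suppose that $g$ is nonincreasing or that $\Phi(g)\in L_1(\mu)$. Let $I_g=(0,s)$ be the interval on which $\Phi(g)$ is finite, up to a null set. Thus $I_g=I$ unless $\Phi(0)=-\infty$ and $g$ vanishes near $a$. Define
$$T_cg=\Lambda\bigl(P(\Phi(g)+c/w)\bigr)\ \text{ on } I_g,\qquad T_cg=0\ \text{ elsewhere}. \tag{2}$$

**PROPOSITION 2** *Assume (1), (A1) and (A2).*

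*(a) Let $g\in\mathcal E$ and let (S) hold. Suppose that either (U) holds and $\int g^*\ge1$, or (L) holds and $\int g^*\le1$. Then there is a unique $c$ for which $q=T_cg^*$ integrates to 1. This $q$ belongs to $\mathcal F$, and*
$$D(f,q)+D_0(q,g^*)\le D(f,g),\qquad f\in\mathcal F. \tag{3}$$

*(b) If $\rho$ is a Bregman loss, $g\in\mathcal E$ and $\Phi(g)\in L_1(\mu)$, the same conclusions hold with $g$ in place of $g^*$. Moreover, $q$ is then the unique minimizer of $D(\cdot,g)$ over $\mathcal F$.*

*(c) If $\rho(u,v)=(u-v)^2$ and $\Phi(v)=2v$, the conclusions of (b) hold for every real-valued $g\in L_2(\mu)$.*

Part (c) is Proposition 1 of Rychlik (1999). In part (a) the correction depends on the loss only through $k$, so one function $q$ serves many losses at once.

For example, consider the power divergences, given by
$$\sigma(u,v)=\{1-(u/v)^\tau\}/\tau,\qquad \tau>0 .$$
Up to constant factors, $\tau=1/2$, $1$ and $2$ yield the Hellinger loss $(\sqrt u-\sqrt v)^2$, the Kullback–Leibler loss $u\log(u/v)-u+v$ and the Pearson loss $(u-v)^2/v$. Here $k(v)=1/v$, $j=0$, and (S) holds. Comparing $t^\tau$ with its tangent at $t=1$ shows that (U) holds exactly for $\tau\le1$, and (L) exactly for $\tau\ge1$.

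**COROLLARY** *Let $w$ be integrable and bounded away from zero.*

*(a) For $0<\tau<1$, each of $\mathcal E_=$ and $\mathcal E_\ge$ is correctable if and only if $w$ is nondecreasing, and $\mathcal E_\le$ is not correctable.*

*(b) For $\tau>1$, each of $\mathcal E_=$ and $\mathcal E_\le$ is correctable if and only if $w$ is nonincreasing, and $\mathcal E_\ge$ is not correctable.*

*In the correctable cases, a correction is given by $\exp P(\log g^*+c/w)$ on the support of $g^*$. It does not depend on $\tau$.*

The loss $|u-v|^p$ violates (A1) when $p\neq2$, but it can be treated by the same method.

**PROPOSITION 3** *Let $\rho(u,v)=|u-v|^p$ with $1<p<\infty$ and $p\ne2$. In place of (1), assume that $w$ and $w^{-1/(p-1)}$ are integrable. Then neither $\mathcal E_\ge$ nor $\mathcal E_\le$ is correctable, and $\mathcal E_=$ is correctable if and only if $w$ is constant.*

Thus, for these $p$, the $L_p$-error reductions of Fougères (1997) and of Eggermont and LaRiccia (2000) have no counterpart for any nonconstant weight of this kind.

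Finally, replace $I$ by $(-a,a)$, and $\mathcal F$ by the set $\mathcal G$ of even densities that are nonincreasing on $(0,a)$.

**PROPOSITION 4** *Assume (1), (A1) and (A2) on $(-a,a)$. Then $\mathcal E$ is correctable in $\mathcal G$ if and only if $\rho$ is a Bregman loss. If $w$ is even and $\rho$ is convex in its second argument, then all of Proposition 1 holds for $\mathcal G$, with monotonicity of $w$ referring to $(0,a)$.*

## 3 PROOFS

For sufficiency, we rearrange the estimate (Lemma 1) and then adjust its mass (Lemma 2). The adjustment moves all values in one direction, so a one-sided comparison of $\rho$ with $\rho_0$ is enough. For necessity, we perturb a density slightly and study weak limits of arbitrary corrections (Lemma 3). A Lagrange multiplier appears in the limit, and the shape of $W$ fixes its sign (Lemma 4).

The first lemma is a version of the inequality of Lorentz (1953).

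**LEMMA 1** *Let $\sigma$ be continuous, have the sign of $v-u$ and satisfy (S). Then $D(f,g^*)\le D(f,g)$ for all $f\in\mathcal F$ and $g\in\mathcal E$. Under (1), $\int g^*\ge\int g$ if $w$ is nondecreasing, and $\int g^*\le\int g$ if $w$ is nonincreasing.*

*Proof.* Among sets of a given $\mu$-measure, an initial interval minimizes the $\mu$-integral of an integrable nondecreasing function. Put $E_t=\{g>t\}$, $F_t=\{f>t\}$ and $h_t=\sigma(f,t)$. By Tonelli's theorem,
$$D(f,g)=\int_0^\infty\int_{E_t\triangle F_t}|h_t|\,d\mu\,dt .$$
The function $h_t$ is nondecreasing and bounded above. It is negative on $F_t$ and nonnegative elsewhere.

If $h_t$ is replaced by $\max(h_t,-n)$, the inner integral equals $\int_{E_t}h_t\,d\mu-\int_{F_t}h_t\,d\mu$. This does not increase when $E_t$ is replaced by $\{g^*>t\}$. Letting $n\to\infty$ proves the first claim. The second follows in the same way from $\int g=\int_0^\infty\int_{E_t}w^{-1}d\mu\,dt$. □

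We shall use standard properties of least concave majorants (cf. Robertson et al. 1988, Chapter 1). The gap
$$\Gamma(x)=\int_0^x(P\zeta-\zeta)\,d\mu$$
is nonnegative, and $P\zeta$ is constant on each component of $\{\Gamma>0\}$. Also, $\liminf_{x\uparrow s}\Gamma(x)=0$, since otherwise the majorant could be lowered near $s$. For almost all $x$,
$$P\zeta(x)=\inf_{0\le y<x}\ \sup_{x<z<s}\ \frac{\int_y^z\zeta\,d\mu}{W(z)-W(y)} . \tag{4}$$
In particular, $P$ preserves order and fixes nonincreasing functions.

**LEMMA 2** *Assume (1), (A1) and (A2). Let $g$ be a nonincreasing member of $\mathcal E$, or a function as in Proposition 2(b) or (c). Suppose that (L) holds, or that $g$ is nonincreasing with $\int g\ge1$. Then there is a unique $c$ for which $q=T_cg$ integrates to 1. The function $\Delta=(\Phi(q)-\Phi(g))w$ is integrable on $I_g$, and for all $f\in\mathcal F$ and $n>0$,*
$$\int_{I_g}(q\wedge n-f\wedge n)\,\Delta\le c\int_{I_g}(q\wedge n-f\wedge n). \tag{5}$$
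*For nonincreasing $g$, we have $c\le0$ and $q\le g$ if $\int g\ge1$, while $c\ge0$ and $q\ge g$ if $\int g\le1$.*

*Proof.* Write $\zeta_c=\Phi(g)+c/w$ and $N(c)=\int T_cg$. If $0<W'(x)<\infty$, the ratios $(z-y)/(W(z)-W(y))$ with $y<x<z$ lie in a compact subset of $(0,\infty)$. By (4), for almost every $x$ the map $c\mapsto P\zeta_c(x)$ is therefore a continuous increasing bijection of $\mathbb R$.

Consequently, if $N(c_0)<\infty$, then $N$ is continuous on $(-\infty,c_0]$, is strictly increasing there wherever it is positive, and tends to 0 at $-\infty$. For nonincreasing $g$ we have $T_0g=g$. This settles existence and uniqueness when $\int g\ge1$.

Under (L), we have $k(v)\ge\sigma(0,v)/v$. By (A2), $k(v)\ge\gamma v^{j-1}$ for large $v$ and some $\gamma>0$, and so $\Phi(\infty)=\infty$. If $j=0$, then $\zeta_c$ is bounded above and $T_cg$ is bounded. If $j=1$, then $\Lambda(t)\le C(1+t_+)$ and
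$$P\zeta_c\le P\bigl(\Phi(g)_++|c|/w\bigr)\in L_2(\mu).$$
Functions in $L_2(\mu)$ are Lebesgue integrable by (1). In both cases $N$ is finite everywhere, and $N(c)\to\infty$ as $c\to\infty$. Hence $c$ exists and is unique. The last sentence of the lemma follows from $T_0g=g$ and monotonicity in $c$.

On $I_g$ we have $\Phi(q)=\max\{P\zeta_c,\Phi(0)\}$. Therefore
$$H(x):=\int_0^x\Delta-cx=\Gamma(x)+\int_0^x\bigl(\Phi(0)-P\zeta_c\bigr)_+d\mu\ \ge0,\qquad x<s .$$
If $\Phi(g)$ is $\mu$-integrable on $I_g$, then so is $P\zeta_c$, and $\Delta$ is integrable. Otherwise $g$ is nonincreasing and $\Phi(0)=-\infty$. Then $\Delta$ has constant sign and $H=\Gamma$, so integrability follows from $\liminf_{x\uparrow s}\Gamma(x)=0$. Thus $H$ extends continuously to $[0,s]$.

For a nonincreasing $h\ge0$, put $x_h(t)=|\{h>t\}\cap I_g|$. By Fubini's theorem,
$$\int_{I_g}(h\wedge n)\Delta=c\int_{I_g}h\wedge n+\int_0^nH(x_h(t))\,dt .$$
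It remains to check that $H(x_q(t))=0$ for $t>0$. To the left of $x_q(t)$ we have $P\zeta_c>\Phi(0)$, so $H=\Gamma$ there. If $0<x_q(t)<s$, then $P\zeta_c$ is not constant near $x_q(t)$, and $\Gamma$ vanishes at this point. If $x_q(t)=s$, then $H(s)=\liminf_{x\uparrow s}\Gamma(x)=0$. The case $x_q(t)=0$ is trivial. This proves (5). □

We turn to the tools for necessity. Let $\mathcal F^\circ$ consist of the members of $\mathcal F$ that are bounded away from 0 and $\infty$. Let $J$ be empty, or an interval $(\alpha,\beta)$ with $0<\alpha<\beta<a$. Call $f_0\in\mathcal F^\circ$ *$J$-regular* if it is constant on $J$ and, for some $\gamma>0$,
$$f_0(x)-f_0(y)\ge\gamma\,|(x,y)\setminus J|,\qquad x<y .$$
Let $\mathcal V_J$ be the space of Lipschitz functions $\eta$ that are constant on $J$ and satisfy $\int\eta=0$. If $f_0$ is $J$-regular and $\eta\in\mathcal V_J$, then $f_0+t\eta\in\mathcal F^\circ$ for small $|t|$.

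Put $b(u,v)=\sigma(u,v)/k(v)$. Since $\sigma$ vanishes on the diagonal,
$$b(v,v)=0,\qquad \partial b(u,v)/\partial u\,|_{u=v}=-1. \tag{6}$$

**LEMMA 3** *Assume (1), (A1) and (A2). Let $f_0$ be $J$-regular with values in $[m,M]\subset(0,\infty)$, and let $\psi$ be bounded and measurable. Suppose that $f_0+\varepsilon\psi$ has a correction for all small $\varepsilon>0$. Then there are $r\in L_2(\mu)$ and $\lambda\in\mathbb R$ such that, with $z=k(f_0)(\psi-r)w$:*

*(i) $r$ is nonincreasing on $J$, and $\int r=0$;*

*(ii) $z=\lambda$ almost everywhere off $J$, and $\int_Jz=\lambda|J|$;*

*(iii) $\int b(f,f_0)\,z\ge0$ for all $f\in\mathcal F^\circ$;*

*(iv) $\int r^2d\mu\le C\int\psi^2d\mu$, where $C$ depends only on $\sigma$, $m$ and $M$.*

*Proof.* Put $K=[m/2,2M]$. By (A1) and (A2), there are positive constants $C_1,C_2,C_3$ such that for $u\in[m,M]$,
$$C_1(y-u)^2\le\rho(u,y)\le C_2(y-u)^2\quad(y\in K),$$
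$$\rho(u,y)\ge C_3(1+y)^{1+j}\quad(y\notin K).$$
Let $q_\varepsilon$ be a correction of $g_\varepsilon=f_0+\varepsilon\psi$. Let $\bar q_\varepsilon$ be its truncation to $K$, and put
$$B_\varepsilon=\{q_\varepsilon\notin K\},\qquad r_\varepsilon=(\bar q_\varepsilon-f_0)/\varepsilon .$$
For small $\varepsilon$ we have
$$D(f_0,\bar q_\varepsilon)\le D(f_0,q_\varepsilon)\le D(f_0,g_\varepsilon)\le C_2\varepsilon^2\int\psi^2d\mu .$$
Hence $r_\varepsilon$ satisfies (iv) with $C=C_2/C_1$, and
$$\int_{B_\varepsilon}(1+q_\varepsilon)^{1+j}d\mu=O(\varepsilon^2). \tag{7}$$

It follows that $\int_{B_\varepsilon}(1+q_\varepsilon)\,dx=o(\varepsilon)$. For $j=0$ this holds because $1/w$ is bounded. For $j=1$ it follows from the Schwarz inequality, because $\mu(B_\varepsilon)\to0$ implies $\int_{B_\varepsilon}w^{-2}d\mu\to0$. Therefore
$$\int r_\varepsilon=\varepsilon^{-1}\int(\bar q_\varepsilon-q_\varepsilon)\to0 .$$

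Let $r$ be a weak limit of $r_\varepsilon$ in $L_2(\mu)$ along a sequence $\varepsilon\to0$. It satisfies (iv). Each $r_\varepsilon$ is nonincreasing on $J$, which is a closed convex condition, and $1/w\in L_2(\mu)$. So (i) holds.

Fix $f\in\mathcal F^\circ$. On $B_\varepsilon$, the function $\rho(f,\bar q_\varepsilon)$ is bounded and $\rho(f,q_\varepsilon)\ge0$. By (7) and Taylor's formula on $K$,
$$\begin{aligned}0\le D(f,g_\varepsilon)-D(f,q_\varepsilon)&\le D(f,g_\varepsilon)-D(f,\bar q_\varepsilon)+O(\varepsilon^2)\\&=\varepsilon\int\sigma(f,f_0)(\psi-r_\varepsilon)\,d\mu+O(\varepsilon^2).\end{aligned}$$
Dividing by $\varepsilon$ and passing to the limit gives (iii).

For $\eta\in\mathcal V_J$, the function $t\mapsto\int b(f_0+t\eta,f_0)z$ has a local minimum at 0, by (iii). By (6), $\int\eta z=0$. With $\lambda=a^{-1}\int z$, we obtain $\int\eta(z-\lambda)=0$ for every Lipschitz $\eta$ that is constant on $J$. Approximating indicators gives $\int_0^x(z-\lambda)=0$ for all $x\notin J$. This is (ii). □

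For nonempty $J$, let $\psi_J$ equal $-1$ on the left half of $J$, $+1$ on the right half, and 0 elsewhere. We define two kinds of pairs $(J,\psi)$.

- An *upper pair* has either $J=\emptyset$ and $\psi=1$, or $\psi=\psi_J$ with $W$ strictly below its chord inside $J$.
- A *lower pair* has either $J=\emptyset$ and $\psi=-1$, or $\psi=\psi_J$ with $W$ strictly above its chord inside $J$.

If $w$ is not nonincreasing, there is an upper pair with $J\ne\emptyset$. Indeed, $W$ is then not concave on $I$, so it falls below some chord with endpoints in $I$. We take for $J$ a component of the set between these endpoints where it does so. Similarly, there is a lower pair with $J\ne\emptyset$ if $w$ is not nondecreasing.

**LEMMA 4** *Let $r$ be integrable with respect to both $dx$ and $\mu$. Let $\kappa$ be a positive function that is constant on $J$. Suppose that $r$ and $z=\kappa(\psi-r)w$ satisfy (i) and (ii) of Lemma 3. Then $\lambda>0$ if $(J,\psi)$ is an upper pair, and $\lambda<0$ if it is a lower pair.*

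*Proof.* If $J=\emptyset$, then $\psi-r=\lambda/(\kappa w)$ has integral $\pm a$, and the claim follows.

Consider an upper pair with $J\neq\emptyset$. The chord condition at the midpoint of $J$ gives $\int\psi\,d\mu>0$. The chord condition also says that $\mu$, normalized on $J$, is stochastically larger than the uniform law on $J$. As $r$ is nonincreasing on $J$,
$$\frac1{|J|}\int_Jr\,dx\ \ge\ \frac1{\mu(J)}\int_Jr\,d\mu .$$
Suppose that $\lambda\le0$. Then (ii) gives $r\ge0$ off $J$, and
$$\int_Jr\,d\mu=\int\psi\,d\mu-\lambda|J|/\kappa|_J>0 .$$
Hence $\int r>0$, contrary to (i). For a lower pair, all these inequalities are reversed. □

*Proof of Proposition 2.* By Lemma 1, it suffices to prove (a) for nonincreasing $g$. In each of (a)–(c), take $c$, $q$ and $\Delta$ from Lemma 2. We may assume that $D(f,g)<\infty$.

Almost everywhere on $I_g$,
$$\begin{aligned}\rho(f,q)-\rho(f,g)=\int_g^q\sigma(f,t)\,dt&\le\int_g^qk(t)(t-f)\,dt\\&=(q-f)(\Phi(q)-\Phi(g))-\rho_0(q,g).\end{aligned} \tag{8}$$
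In case (a), the inequality holds because either $q\le g$ and (U) holds, or $q\ge g$ and (L) holds. In cases (b) and (c) it is an equality.

By (8), the negative part of $(q-f)\Delta$ is at most $\rho(f,g)w$, and so it is integrable. The functions $q\wedge n-f\wedge n$ have the sign of $q-f$, and their absolute values increase to $|q-f|$. Applying monotone convergence to the positive and negative parts in (5), we get
$$\int_{I_g}(q-f)\Delta\le c\Bigl(1-\int_{I_g}f\Bigr).$$

The right-hand side is nonpositive if $c\le0$ or $I_g=I$. In the remaining case (L) holds and $\Phi(0)=-\infty$, so that $\rho(u,0)\ge\rho_0(u,0)=\infty$ for $u>0$. Since $D(f,g)<\infty$, the density $f$ vanishes off $I_g$, and the right-hand side is 0.

Off $I_g$ we have $q=g=0$. Integrating (8) therefore yields
$$D(f,q)+D_0(q,g)\le D(f,g).$$
In (b) and (c) we have $D=D_0$. The uniform density has finite error, because $\rho_0(u,v)\le(v-u)(\Phi(v)-\Phi(u))$. The last display then shows that $q$ is the unique minimizer of $D(\cdot,g)$. □

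*Proof of Proposition 1.* For a Bregman loss, Proposition 2(a) applies to every $g\in\mathcal E$. Under the conditions of (a), Lemma 1 shows that $\int g^*\ge1$ for $g\in\mathcal E_\ge$, and Proposition 2(a) applies again. Case (b) is analogous. If $w$ is constant and (S) holds, then $g^*$ is a correction of $g\in\mathcal E_=$. This proves sufficiency. Necessity is proved in three steps.

*Step 1. If $\mathcal E_\ge$ is correctable, or if $\mathcal E_=$ is correctable and $w$ is not nonincreasing, then (U) holds.*

In either case there is an upper pair $(J,\psi)$ such that Lemma 3 applies to every $J$-regular $f_0$. By Lemma 4, $\lambda>0$. If $f\in\mathcal F^\circ$ is constant on $J$, then (ii) and (iii) give
$$\int b(f,f_0)\ge0 . \tag{9}$$
Any $f_0\in\mathcal F^\circ$ that is constant on $J$ is a uniform limit of $J$-regular densities, namely its mixtures with a fixed $J$-regular density. So (9) holds for all $f,f_0\in\mathcal F^\circ$ that are constant on $J$.

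Fix $u,v>0$ and $0<y<\min\{u,v,1/(2a)\}$. Take $x_0>0$ small, with $2x_0<\alpha$ if $J\neq\emptyset$, and let $0<\delta<x_0$. Let $f_0$ take the values $V,v,y$ on the intervals
$$(0,x_0],\qquad (x_0,x_0+\delta],\qquad (x_0+\delta,a),$$
where $V$ is determined by $\int f_0=1$. Let $f$ take the values $V',u,y$ on the same intervals, where $V'=V-\delta(u-v)/x_0$. For small $x_0$, both functions belong to $\mathcal F^\circ$ and are constant on $J$.

Keep $x_0$ fixed and let $\delta\to0$. Then $V$ converges to a positive limit, and (9) and (6) give
$$0\le\delta\,b(u,v)+x_0\,b(V',V)=\delta\{b(u,v)+u-v\}+o(\delta).$$
This is (U) for $u>0$. The case $u=0$ follows by continuity.

Using a lower pair reverses (9). Hence (L) holds if $\mathcal E_\le$ is correctable, or if $\mathcal E_=$ is correctable and $w$ is not nondecreasing.

*Step 2. If $\mathcal E_=$ is correctable, then (S) holds.*

Fix $u_1>u_2>0$, $v>0$ and $0<y<\min\{u_2,v,1/(2a)\}$. Choose a small $x_0$ that is a Lebesgue point of both $w$ and $1/w$, and put $w_0=w(x_0)$. For $\delta<x_0/2$, let $J=(x_0-\delta,x_0+\delta)$ and $\psi=\psi_J$.

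Let $f$ equal $u_1,u_2,y$ on $(x_0/2,x_0]$, $(x_0,2x_0]$, $(2x_0,a)$, respectively. On $(0,x_0/2]$ give it the constant value that makes $\int f=1$.

Let $\eta_\delta$ be the continuous function that vanishes on $J$ and has slope $-y/(2a)$ off $J$. Let $f_0-\eta_\delta$ equal $v$ on $(x_0/2,2x_0]$ and $y$ on $(2x_0,a)$. On $(0,x_0/2]$ give it the constant value that makes $\int f_0=1$.

If $x_0$ is small enough, then $f\in\mathcal F^\circ$, and $f_0$ is $J$-regular and equals $v$ on $J$. The values of $f_0$ lie in a compact subset of $(0,\infty)$ that does not depend on $\delta$.

Apply Lemma 3, put $e=\psi-r$, and let $\delta\to0$. By (iv), $\int e^2d\mu=O(\delta)$. By the choice of $x_0$,
$$\int_J\frac{(w-w_0)^2}{w}=\int_J\Bigl(w-2w_0+\frac{w_0^2}w\Bigr)=o(\delta).$$
The Schwarz inequality gives
$$\int_J|e|\,|w-w_0|=o(\delta). \tag{10}$$
From (i), (ii) and (10),
$$0=\int e=\lambda\Bigl\{\int_{I\setminus J}\frac{dx}{k(f_0)w}+\frac{2\delta}{k(v)w_0}\Bigr\}+o(\delta).$$
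The expression in braces is bounded away from zero, so $\lambda=o(\delta)$.

Let $Z_-$ and $Z_+$ be the integrals of $z$ over the left and right halves of $J$. Then $Z_-+Z_+=2\delta\lambda=o(\delta)$. Since $r$ is nonincreasing on $J$, we have $\int\psi r\le0$. Together with (10), this gives
$$Z_+-Z_-=k(v)w_0\int\psi e+o(\delta)\ge2k(v)w_0\delta+o(\delta).$$
Hence $Z_+\ge k(v)w_0\delta+o(\delta)$.

The part of the integral in (iii) taken off $J$ is $O(|\lambda|)=o(\delta)$. Therefore
$$0\le b(u_1,v)Z_-+b(u_2,v)Z_++o(\delta)=\{b(u_2,v)-b(u_1,v)\}Z_++o(\delta).$$
It follows that $\sigma(u_1,v)\le\sigma(u_2,v)$. By continuity, this proves (S).

*Step 3. Conclusion.*

Suppose that $\rho$ is not a Bregman loss, so that (U) or (L) fails. By Step 1, $\mathcal E$ is not correctable.

If $\mathcal E_\ge$ is correctable, so is $\mathcal E_=$, and (S) and (U) hold. Then (L) fails, and Step 1 forces $w$ to be nondecreasing. This proves (a). The proof of (b) is symmetric.

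If $\mathcal E_=$ is correctable, then (S) holds and, by Step 1, $w$ is monotone. If $w$ is nondecreasing and not constant, Step 1 gives (U). If it is nonincreasing and not constant, Step 1 gives (L). This proves (c). □

*Proof of Proposition 3.* If $w$ is constant, then $g^*$ corrects $g\in\mathcal E_=$, by Lemma 1. For the negative statements, it suffices to show the following: if $(J,\psi)$ is an upper or lower pair and $f_0$ is $J$-regular, then $f_0+\varepsilon\psi$ cannot have a correction $q_\varepsilon$ for all small $\varepsilon>0$.

Suppose otherwise. Put $r_\varepsilon=(q_\varepsilon-f_0)/\varepsilon$, and let $\|\cdot\|$ be the norm of $L_p(\mu)$. For $\eta\in\mathcal V_J$ and small $\varepsilon$, the parent density $f_0+\varepsilon\eta$ gives
$$\|r_\varepsilon-\eta\|\le\|\psi-\eta\| .$$
Taking $\eta=0$, we see that $r_\varepsilon$ has a weak limit point $r$. By the assumption on $w$, the Lebesgue integral is continuous on $L_p(\mu)$. So $r$ satisfies (i) of Lemma 3.

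By weak lower semicontinuity and approximation, $\|r-\eta\|\le\|\psi-\eta\|$ for all $\eta\in L_p(\mu)$ that are constant on $J$ and have $\int\eta=0$. By homogeneity,
$$\|\eta-tr\|^p\le\|\eta-t\psi\|^p\qquad\text{for all real }t,$$
with equality at $t=0$. Differentiating at 0 gives
$$\int|\eta|^{p-1}\operatorname{sgn}(\eta)\,d\nu=0,\qquad d\nu=(\psi-r)\,d\mu .$$

Let $A$ and $A'$ be disjoint sets of positive length, each equal to $J$ or disjoint from $J$. Taking $\eta=1_A/|A|-1_{A'}/|A'|$, we get
$$\nu(A)=\frac{\nu(A')}{|A'|^{p-1}}\,|A|^{p-1}.$$
Fix $A'$ with $|A'\cup J|<a$, and let $A$ vary in the complement of $A'\cup J$. The left-hand side is additive in $A$, whereas $|A|^{p-1}$ is not, because $p\ne2$. Hence $\nu(A')=0$.

Thus $\nu(J)=0$ and $\psi=r$ almost everywhere off $J$. This is (ii) with $\kappa=1$ and $\lambda=0$, which contradicts Lemma 4. □

*Proof of Proposition 4.* To an even function $h$ assign the function $h(x/2)$ on $(0,2a)$. This preserves mass and maps $\mathcal G$ onto the nonincreasing densities. It turns $D$ into the error with weight $\{w(x/2)+w(-x/2)\}/2$. Proposition 1 therefore applies to even estimates, which proves necessity.

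For sufficiency, we replace $g$ by an even estimate with no greater error. If $w$ is even and $\rho$ is convex in its second argument, we take $\{g(x)+g(-x)\}/2$, which has the same mass as $g$.

For a Bregman loss, define $\bar g$ by
$$\Phi(\bar g(x))=\frac{w(x)\Phi(g(x))+w(-x)\Phi(g(-x))}{w(x)+w(-x)} .$$
Where the right-hand side is finite, use the identity
$$\rho(u,v)=\rho(u,\bar v)+\rho(\bar v,v)+(u-\bar v)(\Phi(\bar v)-\Phi(v))$$
with $u=f(x)$, $\bar v=\bar g(x)$ and $v=g(\pm x)$. The last terms cancel in the weighted sum. So the joint contribution of $x$ and $-x$ to the error does not increase.

Where the right-hand side is $-\infty$, we have $\bar g(x)=0$. There either $f(x)=0$ and the new contribution vanishes, or the original contribution is infinite. Hence $D(f,\bar g)\le D(f,g)$ for $f\in\mathcal G$. If $\bar g$ vanishes almost everywhere, then $\Phi(0)=-\infty$, all errors of $g$ are infinite, and any member of $\mathcal G$ is a correction. □

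## 4 ALGORITHMS AND REMARKS

*An algorithm for the correction of Proposition 2(a).*

1. Sort the values of $g$ in decreasing order, each keeping its $\mu$-measure, to obtain $g^*$.
2. If $\int g^*=1$, return $g^*$. Otherwise, check that (U) holds if the mass exceeds 1, and that (L) holds if it is less than 1.
3. For a trial value of $c$, compute $P(\Phi(g^*)+c/w)$ on $I_{g^*}$ and apply $\Lambda$.
4. Adjust $c$ by bisection until the result integrates to 1.

For step functions $g$ and $w$, step 3 is carried out exactly by pooling adjacent violators. If $w$ is constant, no pooling is needed and $q=\Lambda(\Phi(g^*)+c/w)$. For the power divergences this reduces to the familiar normalization $g^*/\int g^*$.

Signed estimates can be handled whenever the loss is extended so that $\rho(u,v)\ge\rho(u,0)$ for $v<0$. We first pass to the positive part. A bounded signed estimate of mass 1 then becomes a member of $\mathcal E_\ge$.

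The linear-exponential loss has $\sigma(u,v)=(e^{t(v-u)}-1)/t$ and $k=1$. It satisfies (S), together with (U) for $t>0$ and (L) for $t<0$. In the latter case (A2) requires $1/w$ to be bounded. Under the mass conditions of Proposition 2(a), Rychlik's projection applied to $g^*$ thus reduces this error as well. In contrast, for an even function of $v-u$, conditions (U) and (L) are equivalent. Among such losses satisfying (A1) and (A2), only multiples of the squared error make $\mathcal E_\ge$ or $\mathcal E_\le$ correctable.

The negative results say that some member of the class has no correction. The proofs show that it can be chosen arbitrarily close, in the uniform norm, to a density in $\mathcal F^\circ$. Sometimes more is true. For the unweighted Hellinger loss and $f_n=n1_{(0,1/n)}$, we have $D(f_n,h)\to1+\int h$ for every integrable $h\ge0$. Hence no estimate of mass less than 1 has a correction.

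Our results concern guarantees for every realization of the estimate. They do not exclude a reduction of the mean error of a particular estimator. We have not treated unbounded supports, moment constraints, losses of sublinear growth, or losses violating (A1) other than those of Proposition 3.
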